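# A Net-Free Proof of the Generalization Bound for Low-Rank Tag Ranking

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feng, Feng, and Jin bounded the gap between the empirical and the expected error of a rank-constrained tag ranking model by means of a covering number for low-rank matrices. We give a short, self-contained proof of their bound that uses no net and no covering number. We work under the normalization used implicitly in their proof, which controls the range and the Lipschitz constant of the error of a whole image and requires a norm radius of at least $1/(18n)$ for $n$ images. Their stated one-sided inequality follows from a known comparison with one fixed matrix. The stronger two-sided inequality, uniform over all admissible matrices, follows from a comparison with one random matrix. Both hold with half of the original bound. We verify the normalization for averaged pairwise losses with suitably bounded features, and show that the statement can fail for the unnormalized sum over tag pairs.**

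***Index Terms*— Tag ranking, low-rank, generalization error, uniform convergence.**

## I. Introduction

Image annotation systems often have a large vocabulary of tags and few labeled images. A common remedy is to collect the linear predictors of all tags in one matrix and to constrain its rank. For tag ranking, this remedy is supported by the main theorem of Feng, Feng, and Jin [1, Theorem 1]. With $d$ features, $m$ tags, rank $r$, and $n$ training images, it bounds the gap between empirical and expected error by a quantity of order $\sqrt{r(d+m)\log n/n}$.

The proof in [1] places a finite net in the set of low-rank matrices, quotes an estimate of its size, applies a concentration inequality at each net point, takes a union bound, and returns to the full set by continuity. The geometric work lies in the quoted estimate. The theorem is stated for the empirical minimizer, but its proof gives a bound that is uniform over all admissible matrices. Since it is uniform control that rules out overfitting, we prove both statements.

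In this work, we show that neither statement needs a net. For the stated inequality, it suffices to examine the minimizer of the expected error. For the uniform inequality, it suffices to examine the product of two random factors. If the gap is large anywhere, it is large on a shrunken copy of the convex set of factors, and the probability of landing in that copy is known exactly.

One qualification is necessary. The theorem of [1] defines its constants through the loss of one pair of tags, while its proof uses them for the sum over all pairs. Read literally, the statement is false (Section IV-B). We therefore state the assumptions of that proof explicitly, and under them we recover the bound with all its constants and the same confidence. For suitably bounded features, we also give a valid bound for the unnormalized sum.

Section II discusses earlier work and the origin of the ideas we use. Section III contains the theorem and its proof. Section IV examines the assumptions, and Section V concludes.

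## II. Related Work

We first review bounds for low-rank models, and then the comparison arguments on which our proof draws.

### A. Bounds for Low-Rank Models

The covering estimate in [1] is taken from Koltchinskii [2]. Candès and Plan [3] use an estimate of this kind for matrix recovery, and a proof for matrices of bounded rank and spectral norm is reproduced in [4, Proposition F.1]. The shortest earlier route that we know to the uniform bound factors the matrix, builds a net for each factor, bounds the sizes of these nets by packing, and takes a union bound over their product.

Other analyses treat multi-label learning with a trace norm constraint [5] and surrogate losses for multi-label ranking [6]. They give norm-based bounds, whose form differs from the bound considered here.

### B. Comparison Arguments

Comparing the empirical minimum with the empirical value at a population minimizer is classical. Its version in expectation is standard in stochastic programming [7]. Wu and Yang [8, Section 2] use it to obtain dimension-free tail bounds for the minimal risk. Step 1 below is this argument, and we claim only the observation that it settles the inequality stated in [1].

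Step 2 shrinks a convex body toward an optimal point. This idea comes from the analysis of universal portfolios by Blum and Kalai [9], and was also used in online optimization [10]. Replacing a union bound by an average over a distribution chosen before seeing the data is the principle of PAC-Bayesian analysis [11], [12], where distributions on matrix factors have been used for matrix completion [13]. We combine these ideas so that Fubini's theorem is enough, with no posterior distribution or relative entropy.

## III. Generalization Without Nets

In this section, we first fix the framework and the assumptions. We then state and prove the bound.

### A. The Tag Ranking Framework

Let $(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,\mathbf y)\in\mathbb R^d\times\{0,1\}^m$, and let $\ell:\mathbb R\to[0,\infty)$ be an $L$-Lipschitz loss. The ranking error of $W=[\mathbf w_1,\dots,\mathbf w_m]\in\mathbb R^{d\times m}$ on one image is

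$$
\varepsilon(W,\mathbf x,\mathbf y)=c(\mathbf y)\sum_{j,k:\;y_j\ne y_k}\ell\big((y_j-y_k)(\mathbf w_j-\mathbf w_k)^\top\mathbf x\big). \tag{1}
$$

Here $c(\mathbf y)\ge0$ is a fixed weight. The choice $c\equiv1$ gives the sum written in [1], and other choices give averages over tag pairs. Define

$$
f(W)=\frac1n\sum_{i=1}^n\varepsilon(W,\mathbf x_i,\mathbf y_i),\qquad \bar\ell(W)=\mathrm E\,\varepsilon(W,\mathbf x,\mathbf y).
$$

For an integer $r\ge1$ and a radius $s>0$, let

$$
\Omega=\{W\in\mathbb R^{d\times m}:\operatorname{rank}(W)\le r,\ |W|_2\le s\},
$$

where $|\cdot|_2$ is the spectral norm. This set is compact. Let $\widehat W_*$ be any minimizer of $f$ on $\Omega$, let $R=\max_{|z|\le sr}\ell(z)$, and put

$$
\Delta=\frac{2L}{n}+R\sqrt{\frac2n\Big[r(1+d+m)\log(18sn)+\log(2n^2)\Big]}.
$$

The assertion of [1, Theorem 1] is that, with probability at least $1-n^{-2}$,

$$
f(\widehat W_*)-\bar\ell(\widehat W_*)\le\Delta. \tag{2}
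$$

We use the following assumptions.

- **(A1)** For each $W\in\Omega$, the variable $\varepsilon(W,\mathbf x,\mathbf y)$ lies almost surely in an interval of length $B$.
- **(A2)** The function $\bar\ell$ and, almost surely, the function $f$ are $G$-Lipschitz on $\Omega$ for the spectral norm.
- **(A3)** $18sn\ge1$.

The proof in [1] uses all three. Its Step 1 takes (A1) with $B=R$. Its inequalities (5) and (6) are (A2) with $G=L$, where we read their unspecified norm as the one defining $\Omega$. Its estimate $(18sn)^{r(1+d+m)}$ for the size of a nonempty net requires (A3).

### B. The Bound and Its Proof

**Theorem 1:** *(a) Under (A1), with probability at least $1-n^{-2}$,*

$$
f(\widehat W_*)-\bar\ell(\widehat W_*)\le B\sqrt{\frac{\log n}{n}}. \tag{3}
$$

*(b) Under (A1)–(A3), with probability at least $1-n^{-2}$,*

$$
\max_{W\in\Omega}|f(W)-\bar\ell(W)|\le\frac{4G}{9n}+B\sqrt{\frac{r(d+m)\log(18sn)+\log(2n^2)}{2n}}. \tag{4}
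$$

*In particular, if $B\le R$ and (A3) holds, the right side of (3) is at most $\Delta/2$, which gives (2). If also $G\le2L$, the right side of (4) is at most $\Delta/2$.*

*Proof:* Part (a) needs one fixed matrix and part (b) needs one random matrix. We assume $B>0$, since the case $B=0$ follows by letting $B$ decrease to zero.

*1) Step 1: A fixed matrix.* We use Hoeffding's inequality [14], and include its standard proof for completeness.

**Theorem 2 (Hoeffding):** *Let $X_1,\dots,X_n$ be independent copies of a centered variable $X$ that lies in an interval of length $B$. For $t\ge0$,*

$$
\Pr\Big\{\frac1n\sum_{i=1}^nX_i>t\Big\}\le e^{-2nt^2/B^2}.
$$

Indeed, $\psi(\lambda)=\log\mathrm Ee^{\lambda X}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under the law with density $e^{\lambda X-\psi(\lambda)}$. This variance is at most $B^2/4$, because $X$ is within $B/2$ of the midpoint of the interval. Thus $\psi(\lambda)\le\lambda^2B^2/8$. Markov's inequality bounds the probability by $e^{n\psi(\lambda)-n\lambda t}$ for $\lambda\ge0$, and $\lambda=4t/B^2$ gives the claim.

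Now let $W_*$ minimize $\bar\ell$ on $\Omega$. It exists because $\Omega$ is compact and $\bar\ell$ is lower semicontinuous by Fatou's lemma. Since $f(\widehat W_*)\le f(W_*)$ and $\bar\ell(\widehat W_*)\ge\bar\ell(W_*)$,

$$
f(\widehat W_*)-\bar\ell(\widehat W_*)\le f(W_*)-\bar\ell(W_*).
$$

The matrix $W_*$ does not depend on the sample, so Theorem 2 with $t=B\sqrt{\log n/n}$ proves (3).

*2) Step 2: A random matrix.* Write $D(W)=|f(W)-\bar\ell(W)|$ and $M=\max_\Omega D$. Put $p=r(d+m)$ and $\theta=1/(18sn)\in(0,1]$. The set

$$
K=\{(U,V)\in\mathbb R^{d\times r}\times\mathbb R^{r\times m}:\ |U|_2\le1,\ |V|_2\le1\}
$$

is the unit ball of a norm on $\mathbb R^p$. By the singular value decomposition, $\Omega=\{sUV:(U,V)\in K\}$. Draw $(U,V)$ uniformly from $K$, independently of the sample.

Fix the sample, and choose $(U_0,V_0)\in K$ with $D(sU_0V_0)=M$. The shrunken copy

$$
K_0=(1-\theta)(U_0,V_0)+\theta K
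$$

lies in $K$ by convexity and has volume $\theta^p\operatorname{vol}(K)$. On $K_0$ we have $|U-U_0|_2\le2\theta$ and $|V-V_0|_2\le2\theta$, so

$$
|UV-U_0V_0|_2\le|U-U_0|_2|V|_2+|U_0|_2|V-V_0|_2\le4\theta.
$$

Since $D$ is $2G$-Lipschitz, $D(sUV)\ge M-8Gs\theta$ throughout $K_0$. Hence, for every $t\ge0$,

$$
\theta^p\,I(M>t+8Gs\theta)\le\Pr\nolimits_{U,V}\{D(sUV)>t\}, \tag{5}
$$

where $I$ is the indicator function.

Take the expectation of (5) over the sample, and exchange the two integrations on the right. For fixed $(U,V)$, Theorem 2 applies to each sign of $f(sUV)-\bar\ell(sUV)$. Therefore

$$
\theta^p\Pr\{M>t+8Gs\theta\}\le2e^{-2nt^2/B^2}.
$$

If $t$ is the second term on the right of (4), then $2e^{-2nt^2/B^2}=\theta^pn^{-2}$. As $8Gs\theta=4G/(9n)$, this proves (4).

The comparisons with $\Delta/2$ follow term by term from $\log(18sn)\ge0$ and, when $G\le 2L$, from $4G/9\le L$. ∎

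The maximizer $(U_0,V_0)$ does not appear in (5), so it need not be chosen measurably. The variable $M$ is measurable because $D$ is continuous and $\Omega$ is separable.

Compared with the covering proof, Step 2 keeps the factorization and the Lipschitz estimate. The construction of the nets, the packing bound on their size, and the union bound over their points are all replaced by the identity $\operatorname{vol}(\theta K)=\theta^p\operatorname{vol}(K)$.

Part (a) shows that the rank plays no role in (2) beyond its effect on the range of the loss. Overfitting concerns the opposite sign, which part (b) controls. Under (A1)–(A3) with $B\le R$ and $G\le2L$, we obtain, with probability at least $1-n^{-2}$,

$$
\bar\ell(\widehat W_*)\le f(\widehat W_*)+\frac\Delta2\le f(W_*)+\frac\Delta2\le\min_{W\in\Omega}\bar\ell(W)+\Delta.
$$

For fixed $L$, $R$, $s$, and accuracy, a sample of order $r(d+m)$ thus suffices up to a logarithmic factor. This is the conclusion drawn in [1].

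## IV. Examination of the Assumptions

In this section, we first compute $B$ and $G$ for the ranking error (1). We then show that the normalization cannot simply be omitted.

### A. Constants for the Ranking Error

Let $N(\mathbf y)$ be the number of ordered pairs $(j,k)$ with $y_j\ne y_k$. An image with $q$ tags has $N(\mathbf y)=2q(m-q)\le m^2/2$. We write $|\mathbf x|$ for the Euclidean norm.

**Proposition 3:** *Suppose that, almost surely, $|\mathbf x|\le\min\{1,r/\sqrt2\}$ and $c(\mathbf y)N(\mathbf y)\le\kappa$. Then (A1) and (A2) hold with $B=\kappa R$ and $G=\sqrt2\,\kappa L$. If (A3) also holds, then with probability at least $1-n^{-2}$,*

$$
\max_{W\in\Omega}|f(W)-\bar\ell(W)|\le\kappa\Delta/2.
$$

*Proof:* Let $\mathbf e_j$ be the $j$th coordinate vector of $\mathbb R^m$. For any $A\in\mathbb R^{d\times m}$ and $j\ne k$,

$$
|\mathbf x^\top A(\mathbf e_j-\mathbf e_k)|\le\sqrt2\,|\mathbf x|\,|A|_2.
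$$

Taking $A=W\in\Omega$ shows that every argument of $\ell$ in (1) lies in $[-sr,sr]$, so $0\le\varepsilon\le\kappa R$. Taking $A=W-W'$ shows that each summand is $\sqrt2L$-Lipschitz in $W$. Hence $\varepsilon$, $f$, and $\bar\ell$ are $\sqrt2\kappa L$-Lipschitz. Substituting these constants in (4) gives the bound. ∎

For a loss averaged over tag pairs we may take $\kappa=1$, so Proposition 3 contains (2). For the unnormalized sum we may take $\kappa=m^2/2$.

Condition (A3) excludes only very small radii, and as $s\to0$ the expression $\Delta$ ceases to be real. The excluded case is immediate if the features are bounded as above and $c(\mathbf y)N(\mathbf y)=1$ almost surely. Then $f(0)=\bar\ell(0)=\ell(0)$, so $18sn<1$ implies

$$
\max_{W\in\Omega}|f(W)-\bar\ell(W)|\le2\sqrt2Ls\le L/n.
$$

For this average, the uniform bound $\Delta/2$ therefore holds whenever $\Delta$ is real.

### B. Failure Without Normalization

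**Proposition 4:** *Let $c\equiv1$, $d=r=s=1$, and $\ell(z)=\log(1+e^{-z})$. For every $n\ge3$ and every sufficiently large even $m$, there is a distribution with $\mathbf x=0$ for which (2) fails with probability at least $1/4>n^{-2}$.*

*Proof:* Let $\mathbf y$ have either one tag or $m/2$ tags, each with probability $1/2$. For every $W$, the error is $2(m-1)\log2$ in the first case and $(m^2/2)\log2$ in the second. If $S$ counts the training images of the second kind, then

$$
f(W)-\bar\ell(W)=\frac{(m-2)^2\log2}{2}\Big(\frac Sn-\frac12\Big).
$$

The variable $S$ is symmetric about $n/2$, and $\Pr\{S=n/2\}\le1/2$. Thus $\Pr\{S>n/2\}\ge1/4$. On this event the gap is at least $(m-2)^2(\log2)/(4n)$. For fixed $n$, this exceeds $\Delta=O(\sqrt m)$ once $m$ is large. ∎

## V. Conclusion

Under the normalization used in its original proof, the generalization bound of [1] follows from Hoeffding's inequality at one fixed matrix. Its uniform two-sided form follows from the same inequality at one random matrix, together with the scaling of volume. Neither proof needs a covering number, and both give at most half of the original bound. The second proof uses only that the model is a Lipschitz image of a convex body, so other factorized models are a natural place to apply it.
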